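# Synchronization–Approximation Trade-offs for the Submodular Welfare Problem under Oracle and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often $M$ agents with monotone submodular valuations must pool their information to divide $N$ items well, in the absence of quotas. Between synchronizations, each agent queries only its own valuation. With $r$ synchronizations and polynomially many value queries, the best approximation ratio is $\Theta(\min\{1,\,rM^{-1/(2r+1)}\})$, with universal constants. The impossibility half assumes $N\ge 11M^{4/3}\ln(M\eta)$, where $\eta$ is the number of queries per agent. In this range, agents who explore without communicating can guarantee only $\Theta(M^{-1/3})$, and every fixed positive ratio below $1-1/e$ takes $\Theta(\log M/\log\log M)$ synchronizations. Both directions carry over to bandit regret. If the agents know their valuations completely but send polynomial-length messages, and $M=N$, a constant ratio still needs $(1-o(1))\log_2\log N$ rounds.

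## 1 Introduction

A combinatorial bandit learner repeatedly picks a structured action and sees a noisy reward. In the Submodular Welfare Problem (SWP), the action divides $N$ items among $M$ agents, and its value is the sum of their submodular valuations. Offline, continuous greedy attains the ratio $1-1/e$ (Vondrák, 2008). Pokhriyal, Jain and Aggarwal (2026) bring this algorithm to bandit feedback and obtain $\tilde O(T^{2/3})$ regret against that benchmark. They describe their agents as non-communicating, and they ask for lower bounds that reflect the number of agents.

Their agents exchange no messages, but they are closely coordinated. After each of the $(MN)^2$ steps of continuous greedy, a central learner compares the marginal values of all agents and decides what each will try next. We ask how far this coordination can be reduced. We count *synchronizations*, the moments at which one agent's observations may begin to affect the others.

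Our setting has three features: (i) the valuations are submodular, so hard instances for larger classes are unavailable, (ii) each agent may be fully adaptive between synchronizations, and (iii) we measure the loss in terms of the number of agents. Write $\gamma=M^{-1/(2r+1)}$. Our contributions are the following.

- We show that $r$ synchronizations cannot give a ratio above $8(r+1)\gamma$ when $N\ge 11M^{4/3}\ln(M\eta)$, even for matroid rank valuations (Theorem 4.1).
- We give a noise-resilient auction that matches this bound up to a universal constant for every $r$ (Theorem 5.1). Iterating it gives $1-1/e-\xi$ with $O_\xi(\log M/\log\log M)$ synchronizations, for any fixed $\xi>0$ (Theorem 5.4).
- We prove a multi-round lower bound for matroid rank valuations when local computation is unlimited and only message length is bounded (Theorem 4.2).
- We derive linear regret above the first threshold, provided $N\ge 11M^{4/3}\ln(MT)$, and $\tilde O(T^{2/3})$ regret at the ratios our protocols attain (Theorem 6.1).

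## 2 Related Work

**Table 1.** Rounds and approximation ratios. The conditions on $N$ and on message length appear in the theorems.

| Work | Resource limited | Valuations | Result |
|---|---|---|---|
| Dobzinski et al. (2014) | messages | subadditive | $\tilde\Omega(N^{-1/(r+1)}/r)$ in $r$ rounds |
| Assadi (2017) | messages | XOS | a constant needs $\Omega(\log N/\log\log N)$ rounds |
| Dobzinski et al. (2022) | messages | matroid rank | at most $N^{-1/16}$ in one round |
| Pokhriyal et al. (2026) | queries | submodular | $1-1/e$ in $(MN)^2$ rounds |
| Theorems 4.1, 5.1 | queries | submodular | $\Theta(\min\{1,r\gamma\})$ in $r$ rounds |
| Corollary 5.5 | queries | submodular | $1-1/e-\xi$ takes $\Theta_\xi(\log M/\log\log M)$ rounds |
| Theorem 4.2 | messages | matroid rank | a constant needs $\Omega(\log\log N)$ rounds |

### 2.1 Submodular Welfare and Adaptivity

No constant above $1-1/e$ is attainable for all $M$ with polynomially many value queries (Mirrokni et al., 2008). In the adaptivity model of Balkanski and Singer (2018), all queries of a round are fixed in advance. Algorithms in that model reach $1-1/e-\xi$ for SWP in $O_\xi(\log^2(MN))$ rounds (Balkanski et al., 2019). Its lower bounds do not apply here, because our agents adapt within a round.

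Our query lower bound nests a device of Goemans et al. (2009) and Svitkina and Fleischer (2011): a low-rank set hidden inside a uniform matroid.

### 2.2 Multi-agent Allocation with Limited Interaction

Dobzinski, Nisan and Oren (2014) introduced round-bounded allocation, along with hard instances in which agents cannot tell private items from common ones. Alon et al. (2015) and Assadi (2017) developed round elimination for matching and for XOS valuations, a class larger than submodular. Dobzinski, Ron and Vondrák (2022) treated matroid ranks in one round. We know of no earlier superconstant lower bound for submodular valuations with two or more rounds.

Theorem 4.2 uses the round elimination of Alon et al. and Assadi. It also needs a gluing lemma, which extends the matroid construction of Balcan and Harvey (2011) so that it can be applied recursively.

Our auction replaces owners by a multiplicative price rule, as in Chakrabarti and Kale (2015). Its update resembles proportional response (Wu and Zhang, 2007). A related alternative between gaining value and reducing contention appears in distributed vertex cover (Bar-Yehuda et al., 2017).

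### 2.3 Combinatorial Bandit Frameworks

We pass from offline guarantees to regret by the explore-then-commit reduction of Nie et al. (2023). Wan et al. (2023) and Aggarwal (2026) give centralized bandit algorithms for partition matroids and general matroids, respectively.

## 3 Problem Statement

**Model.** The agents are $P=[M]$ and the items are $Q=[N]$. Each $w_i:2^Q\to\mathbb R_{\ge0}$ is monotone and submodular, with $w_i(\emptyset)=0$. Write $w_i(A\mid S)=w_i(A\cup S)-w_i(S)$. An allocation is a tuple of disjoint bundles $(s_i)$, with welfare $f=\sum_i w_i(s_i)$. There are no quotas, and $\mathrm{OPT}$ is the largest welfare.

**Offline Protocols.** An *$r$-round protocol*, $r\ge1$, has shared randomness. In each round the agents work locally and then broadcast simultaneously. After round $r$, a planner chooses an allocation from the broadcasts.

- In the *query model*, agent $i$ learns about $w_i$ through at most $\eta$ adaptive value queries in total. Messages are unrestricted.
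- In the *communication model*, agent $i$ knows $w_i$, and message length is bounded.

The case $r=1$ describes agents who explore without communicating and report once.

**Resilience.** Following Nie et al. and Pokhriyal et al., a protocol is *$(\alpha,\delta,\eta)$-resilient* if, given $\epsilon$ and at most $\eta$ answers per agent with error at most $\epsilon$, it achieves $\mathbb E f\ge\alpha\,\mathrm{OPT}-\delta\epsilon$. An error may be random and may depend on that agent's queries so far, but not otherwise on the protocol's coins.

**Online Learning Protocol.** Assume $\mathrm{OPT}\le1$. The $T$ steps are split into epochs by at most $r$ synchronizations, at which all observations are broadcast. At the start of an epoch, the planner fixes its length and an allocation for each of its steps.

In a step, each agent uses a subset of its scheduled bundle, which it may choose adaptively. It privately observes a fresh reward in $[0,1]$ whose mean is its value for that subset. If $A_t$ is the allocation used at step $t$, the $\alpha$-regret is
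$$\mathcal R_\alpha(T)=\alpha T\,\mathrm{OPT}-\mathbb E\sum_{t=1}^T f(A_t).$$
A central learner that sees only aggregate rewards and revises its schedule $r$ times is a special case.

## 4 Lower Bounds for the Submodular Welfare Problem

### 4.1 Agents with Oracle Access

**Theorem 4.1 (Query lower bound).** *Let $N\ge11M^{1+1/(2r+1)}\ln(M\eta)$. There is a distribution over instances with matroid rank valuations, all with the same positive optimum, on which every $r$-round protocol with $\eta$ exact value queries per agent satisfies*
$$\mathbb E f\le 8(r+1)\gamma\cdot\mathrm{OPT}.$$

*Proof sketch.* Each agent's optimal bundle lies inside $r$ nested sets. Local queries cannot locate the next set, because it is hidden among items that many other agents also want. A synchronization exposes only one level. Appendix A gives the full proof.

*Remark 1.* For a matroid rank function, the greedy algorithm answers a demand query with $N$ value queries. The theorem therefore also covers demand oracles with greedy tie-breaking, after replacing $\eta$ by $N\eta$ in the condition.

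### 4.2 Agents with Unlimited Local Computation

**Theorem 4.2 (Communication lower bound).** *Let $R\ge2$ be an integer and let $\min\{M,N\}\ge(32R^5)^{2^r}$. Every $r$-round protocol whose messages have at most $2^R$ bits has ratio at most $4(r+1)/R$ on matroid rank valuations.*

The proof packs exponentially many candidate instances into one valuation. Put $K=8R^3$ and $\beta=8R^2$. Call a matroid rank function $w$ *admissible* if $\min\{|S|,\beta\}\le w(S)\le K$ for all $S$.

**Lemma 4.3 (Gluing).** *Let $E_1,\dots,E_J\subseteq E$ have pairwise intersections of size at most $2R$, and let $g_a$ be admissible on $E_a$. Then some admissible $w$ on $E$ agrees with each $g_a$ on all subsets of $E_a$.*

The glued function is admissible with the same parameters, so the construction can be iterated. Appendix B proves the lemma and the theorem.

*Remark 2.* Let $M=N$ and let messages have polynomial length. For fixed $r$, the ratio is $O(N^{-1/(5\cdot2^r)})$. Taking $R=\lceil(\log_2N)^2\rceil$ shows that a constant ratio needs $(1-o(1))\log_2\log N$ rounds.

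## 5 Algorithmic Framework and Resilience Analysis

### 5.1 An Auction with Random Invitations

Each item keeps a distribution over agents and uses it to invite bids. Every agent also reports what it would have bid if invited. The distribution then moves toward the agents who would have beaten the winning bid.

To *measure* $w_i(j\mid A)$, an agent queries $A\cup\{j\}$ and $A$, takes the difference, and subtracts $2\epsilon$. The result lies in $[w_i(j\mid A)-4\epsilon,\ w_i(j\mid A)]$.

**Algorithm 1 (Invitation Auction).** The parameters are $r$, $\epsilon$ and $\kappa\in(0,1]$. Put $H=\lceil16/\gamma\rceil$. Initially $y_{ij}=1/M$ and $p_j=0$. The list $S_i$ holds every item that agent $i$ has ever won, ordered by the time of the winning bid. Credits $c_j^\ell$ are zero unless set below.

In round $\ell=1,\dots,r$:

1. **Appraisal.** If agent $i$ won $j$ in round $\ell-1$, it measures the marginal value of $j$ over its predecessors in $S_i$. The credit $c_j^{\ell-1}$ is the larger of this measurement and the winning bid.
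2. **Bidding.** Each agent sets $B_i=\emptyset$. For passes $t=1,\dots,H$, and within each pass for $j=1,\dots,N$:
   - Every agent measures $w_i(j\mid S_i\cup B_i)$. Its *quote* $q_{ijt}$ is the measurement if this exceeds $(1+\kappa)p_j+4\epsilon$, and is zero otherwise.
   - A fresh shared coin invites exactly one agent, choosing $i$ with probability $y_{ij}$. If the invited agent's quote is positive, it becomes a *bid*, and the agent adds $j$ to $B_i$.
3. **Synchronization.** Quotes and credits are broadcast. Let $b_j^\ell$ be the highest bid on $j$, or zero if there is none. A highest bidder wins $j$. Set $p_j\leftarrow\max\{p_j,c_j^{\ell-1}\}$ and
$$Z_{ij}=y_{ij}\sum_{t=1}^H(q_{ijt}-b_j^\ell)^+,\qquad Z_j=\sum_iZ_{ij}.$$
If $Z_j>0$, set $y_{ij}\leftarrow\tfrac12(y_{ij}+Z_{ij}/Z_j)$.

Finally put $c_j^r=b_j^r$ and $p_j^*=\max_\ell c_j^\ell$. The *auction allocation* gives each item with $p_j^*>0$ to its winner in a round attaining this maximum. The *lottery allocation* assigns each item independently according to the final $y$. Return one of the two by a fair coin.

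### 5.2 Resilience Guarantee

**Theorem 5.1 (Matching protocol).** *For all $M,N,r\ge1$, Algorithm 1 with $\kappa=1$ is $(\alpha_r,\delta,\eta)$-resilient, where*
$$\alpha_r=\frac{\min\{1,(r+1)\gamma\}}{5000},\qquad\delta=N,\qquad\eta=\frac{36rN}{\gamma}.$$

The theorem follows from two lemmas. Let $W=\sum_jp_j^*$, and let $S_i^*$ be $S_i$ at the start of round $r$.

**Lemma 5.2 (Accounting).** *On every run:*

- *(a) the auction allocation has welfare at least $W$;*
- *(b) $\sum_{\ell,j}b_j^\ell\le\sum_{\ell,j}c_j^\ell\le4W/\kappa$;*
- *(c) $\sum_iw_i(S_i^*)\le8W/\kappa$, and $w_i(j\mid S_i^*\setminus\{j\})\le p_j^*+4\epsilon$ for $j\in S_i^*$.*

Fix any allocation $(O_i)$ of all the items, and let $o(j)$ be the owner of $j$. Write $O_i^{<j}=\{j'\in O_i:j'<j\}$. For $j\in O_i$ define
$$d_j=w_i\big(j\mid(S_i^*\cup O_i^{<j})\setminus\{j\}\big),\qquad\pi_j=(1+\kappa)p_j^*+8\epsilon,\qquad v_j=(d_j-\pi_j)^+.$$
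Put $V=\sum_jv_j$ and $Y=\sum_jy_{o(j)j}v_j$, using the final $y$.

**Lemma 5.3 (Progress).** $\ (r+1)\gamma\,\mathbb EV\le\mathbb EY+(2048/\kappa)\,\mathbb EW.$

*Proof sketch.* If a round collects only a fraction $g$ of $V$, the probabilities $y_{o(j)j}$ grow by a factor of order $g^{-2}$ in weighted geometric mean. They start at $1/M$. The AM–GM inequality then combines the $r$ rounds with the final lottery. Appendix C proves both lemmas and Theorem 5.1.

### 5.3 Approaching the Offline Benchmark

**Theorem 5.4.** *Fix $\xi\in(0,1/2)$ and let $M\ge16$. Some protocol with $O_\xi(\log M/\log\log M)$ rounds and polynomially many exact value queries has ratio $1-1/e-\xi$.*

*Proof sketch.* We run continuous greedy with large steps, as Badanidiyuru and Vondrák (2014) do, and let Algorithm 1 choose each step. Appendix D gives the full proof.

**Corollary 5.5.** *Consider the query model with $N\ge11M^{4/3}\ln(M\eta)$. If $\eta\ge36rN/\gamma$, the best $r$-round ratio is $\Theta(\min\{1,r\gamma\})$. If $\eta$ is a sufficiently large polynomial in $M$ and $N$, each fixed ratio $\alpha\in(0,1-1/e)$ takes $\Theta_\alpha(\log M/\log\log M)$ rounds as $M\to\infty$.*

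*Proof.* Combine Theorems 4.1, 5.1 and 5.4. The inequality $8(r+1)\gamma\ge\alpha$ reads $(2r+1)\ln(8(r+1)/\alpha)\ge\ln M$, which forces $r\ge(\tfrac12-o(1))\ln M/\ln\ln M$. ∎

## 6 From Offline Protocols to Stochastic Regret

**Theorem 6.1 (Regret).** *Let $T\ge3$.*

*(a) If $N\ge11M^{1+1/(2r+1)}\ln(MT)$, every policy with $r$ synchronizations satisfies, on some noiseless instance with $\mathrm{OPT}=1$,*
$$\mathcal R_\alpha(T)\ge\big(\alpha-8(r+1)\gamma\big)T.$$

*(b) Some policy with $r$ synchronizations has*
$$\mathcal R_{\alpha_r}(T)=O\big((rM/\gamma)^{1/3}NT^{2/3}\log^{1/3}T\big).$$

*(c) For fixed $\xi\in(0,1/2)$ and $M\ge16$, some policy with $O_\xi(\log M/\log\log M)$ synchronizations has*
$$\mathcal R_{1-1/e-\xi}(T)=O_\xi\big((M\log^2M)^{1/3}NT^{2/3}\log^{1/3}T\big).$$

*Proof sketch.* Part (a) applies Theorem 4.1 to each scheduled allocation. For (b) and (c), the agents take turns exploring and then commit. Only one agent is active in each exploration step, so its reward is the aggregate reward. Appendix E gives the details.

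## 7 Conclusion

When there are enough items, the $1-1/e$ benchmark requires $\Omega(\log M/\log\log M)$ synchronizations under oracle or bandit access. That many suffice to come within any fixed margin of it. With fewer synchronizations, we determined the best ratio up to a universal constant.

We do not know whether Theorem 4.2 is tight, or how many rounds the exact ratio $1-1/e$ needs. The upper bounds under agent quotas also remain open.

## References

- Aggarwal, V. Adversarial resilience of Poisson-process submodular maximization over matroids, and full-bandit learning. arXiv:2608.12134, 2026.
- Alon, N., Nisan, N., Raz, R., Weinstein, O. Welfare maximization with limited interaction. FOCS, 2015.
- Assadi, S. Combinatorial auctions do need modest interaction. EC, 2017.
- Badanidiyuru, A., Vondrák, J. Fast algorithms for maximizing submodular functions. SODA, 2014.
- Balcan, M.-F., Harvey, N. Learning submodular functions. STOC, 2011.
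- Balkanski, E., Rubinstein, A., Singer, Y. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. STOC, 2019.
- Balkanski, E., Singer, Y. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- Bar-Yehuda, R., Censor-Hillel, K., Schwartzman, G. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. J. ACM, 2017.
- Chakrabarti, A., Kale, S. Submodular maximization meets streaming: matchings, matroids, and more. Math. Program., 2015.
- Dobzinski, S., Nisan, N., Oren, S. Economic efficiency requires interaction. STOC, 2014.
- Dobzinski, S., Ron, S., Vondrák, J. On the hardness of dominant strategy mechanism design. STOC, 2022.
- Goemans, M., Harvey, N., Iwata, S., Mirrokni, V. Approximating submodular functions everywhere. SODA, 2009.
- Mirrokni, V., Schapira, M., Vondrák, J. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.
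- Nie, G., Nadew, Y., Zhu, Y., Aggarwal, V., Quinn, C. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. ICML, 2023.
- Pokhriyal, S., Jain, S., Aggarwal, V. Multi-agent combinatorial-multi-armed-bandit framework for the submodular welfare problem under bandit feedback. arXiv:2602.16183, 2026.
- Svitkina, Z., Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. SIAM J. Comput., 2011.
- Vondrák, J. Optimal approximation for the submodular welfare problem in the value oracle model. STOC, 2008.
- Wan, Z., Zhang, J., Chen, W., Sun, X., Zhang, Z. Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits. ICML, 2023.
- Wu, F., Zhang, L. Proportional response dynamics leads to market equilibrium. STOC, 2007.

# Appendix

## A The Query Lower Bound

Let $R=\lfloor1/\gamma\rfloor$, so $1/R\le2\gamma$. It suffices to prove the ratio bound $4(r+1)/R$, and we may assume $R>4(r+1)$. In this appendix put $K=R\lceil3\ln(M^2\eta)\rceil$ and $\beta=2K/R$.

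**The items.** Take a complete $R^2$-ary tree of height $r$, with leaves at level 0. Place $R$ agents at each leaf. The other $M-R^{2r+1}$ agents have zero valuations.

A node $u$ at level $\ell$ owns a set $A_u$ of $n_\ell=RK(R^2+R)^\ell$ items. The root's set is fixed. Each internal node splits its set uniformly at random into the sets of its children and a *common set* $C_u$ of size $Rn_{\ell-1}$. Each leaf splits its set uniformly at random into *targets* $O_i$ of size $K$, one for each of its agents. All splits are independent.

We have $n_r=(1+1/R)^rR^{2r+1}K$. Since $(1+1/R)^r\le1+2r/R\le3/2$ and $K\le7R\ln(M\eta)$, we get $n_r\le N$. The remaining items are worthless.

**The valuations.** Fix an agent $i$ in the tree, and write $A_\ell,C_\ell$ for the sets of its level-$\ell$ ancestor. Put $U_0=O_i$, $U_\ell=C_\ell\cup A_{\ell-1}$ for $\ell\ge1$, and $D_\ell=A_\ell\setminus U_\ell$. Define
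$$w_i(S)=\min\Big\{K,\ |S\cap O_i|+\sum_{\ell=1}^r|S\cap C_\ell|+\sum_{\ell=0}^r\min\{\beta,|S\cap D_\ell|\}\Big\}.$$
The sets in this formula are disjoint, so $w_i$ is the rank function of a truncated partition matroid. Allocating the targets shows that $\mathrm{OPT}=R^{2r+1}K$. If $\mathcal C$ is the union of all common sets, then
$$w_i(S)\le|S\cap O_i|+|S\cap\mathcal C|+(r+1)\beta,\qquad|\mathcal C|\le\frac{2r}{R}\,\mathrm{OPT}.\tag{1}$$

**An ideal run.** Fix the protocol's coins, and label its rounds $\ell=r,r-1,\dots,1$ in chronological order. The sets $O_i,C_1,\dots,C_\ell,D_0,\dots,D_{\ell-1}$ partition $U_\ell$. Let $w_i^\ell$ be obtained from $w_i$ by replacing the sum of their terms with $|S\cap U_\ell|$. In the *ideal run*, agent $i$'s queries in round $\ell$ are answered by $w_i^\ell$.

Let $\mathcal F_\ell$ record the sets $A_u$ at all levels at least $\ell$. It determines every function $w_{i'}^h$ with $h>\ell$, and hence the ideal run before round $\ell$. The function $w_i^\ell$ is determined by $\mathcal F_\ell$ and agent $i$'s set $U_\ell$. The same data therefore determine all of that agent's queries in round $\ell$. Given these data, $A_{\ell-1}$ is a uniformly random subset of $U_\ell$ of density $1/(R+1)$.

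Consider one such query $S$. Choose, by a fixed rule, a set $S'\subseteq S\cap U_\ell$ of size $\min\{K,|S\cap U_\ell|\}$. The variable $|S'\cap A_{\ell-1}|$ is hypergeometric with mean at most $K/R$. By the Chernoff bound it exceeds $\beta$ with probability at most $e^{-K/(3R)}$.

Suppose it does not exceed $\beta$. Since $D_0,\dots,D_{\ell-1}\subseteq A_{\ell-1}$, the set $S'$ exceeds none of their caps. The replaced terms then sum to a value between $|S'|$ and $|S\cap U_\ell|$. After truncation at $K$, we get $w_i(S)=w_i^\ell(S)$.

By a union bound over the ideal run, the real and ideal runs coincide except with probability $M\eta e^{-K/(3R)}\le1/R$.

**The output.** The ideal output $(s_i)$ is determined by $\mathcal F_0$. Given $\mathcal F_0$, each item of a leaf lies in a given agent's target with probability at most $1/R$. Thus $\mathbb E\sum_i|s_i\cap O_i|\le\mathrm{OPT}/R$. By (1), the real run satisfies
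$$\frac{\mathbb Ef}{\mathrm{OPT}}\le\frac1R+\frac{2r}R+\frac{2(r+1)}R+\frac1R=\frac{4(r+1)}R.\qquad∎$$

## B The Communication Lower Bound

Here $K=8R^3$ and $\beta=8R^2$.

### Proof of Lemma 4.3

The function $z_a(X)=|X\cap E_a|-g_a(X\cap E_a)$ is nonnegative, nondecreasing and supermodular. For $I\subseteq[J]$ put
$$\phi(X,I)=|X|-\sum_{a\in I}z_a(X).$$
Using supermodularity for $a\in I\cap I'$ and monotonicity for the other indices gives
$$\phi(X,I)+\phi(X',I')\ge\phi(X\cup X',I\cup I')+\phi(X\cap X',I\cap I').\tag{2}$$

If $1\le|I|=t\le4R$, then $|X|\ge\sum_{a\in I}|X\cap E_a|-2R\binom t2$. Hence
$$\phi(X,I)\ge\sum_{a\in I}g_a(X\cap E_a)-(t-1)\beta/2.\tag{3}$$
Call $(X,I)$ *proper* if $z_a(X)>0$ for all $a\in I$. Admissibility then gives $g_a(X\cap E_a)\ge\beta$ for $a\in I$, so (3) yields $\phi(X,I)\ge(t+1)\beta/2$.

Define
$$w(S)=\min\Big\{K,\ \min_{S\subseteq X\subseteq E,\ |I|\le2R}\phi(X,I)\Big\}.$$
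A minimizing pair can be taken proper, by dropping indices with $z_a(X)=0$. It follows that $w$ is integer-valued and monotone, with $\min\{|S|,\beta\}\le w(S)\le\min\{|S|,K\}$.

**Submodularity.** If $w(S)=K$ or $w(S')=K$, the submodular inequality for $S,S'$ follows from monotonicity. Otherwise apply (2) to proper minimizers for $S$ and $S'$. The last term is at least $w(S\cap S')$.

The union pair is proper. If it has at most $2R$ indices, its value is at least $w(S\cup S')$ by definition. If it has more, its value is at least $R\beta=K\ge w(S\cup S')$ by (3). So $w$ is an admissible matroid rank function.

**Restrictions.** Let $S\subseteq E_a$. Then $w(S)\le\phi(S,\{a\})=g_a(S)$. Conversely, take a proper pair with $X\supseteq S$ and $|I|\le2R$, and put $t=|I\cup\{a\}|$. By (3),
$$\phi(X,I)\ge\phi(X,I\cup\{a\})\ge g_a(S)+(t-1)\beta/2\ge g_a(S).$$
Since also $K\ge g_a(S)$, we have $w(S)=g_a(S)$. ∎

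### Proof of Theorem 4.2

Assume $R>4(r+1)$, since otherwise there is nothing to prove. We define distributions $\mathcal D_\ell$ with $m_\ell$ agents and $n_\ell$ items. Each agent has an input that determines an admissible valuation, and a target $O_i$ of size and value $K$. The targets are disjoint.

**Level zero.** Split $n_0=RK$ items uniformly at random into the targets of $m_0=R$ agents. Agent $i$'s input is $O_i$, and
$$w_i(S)=\min\big\{K,\ |S\cap O_i|+\min\{\beta,|S\setminus O_i|\}\big\}.$$

**Level $\ell$.** Write $n=n_{\ell-1}$, and choose a power of two $s$ with $n\le s<2n$. Identify $[n]$ with a subset of $\mathbb F_s$, and let $E=[n]\times\mathbb F_s$. Let $E_1,\dots,E_J$ be the graphs over $[n]$ of the $J=s^{2R+1}$ polynomials of degree at most $2R$. Each is a copy of $[n]$, and any two share at most $2R$ points.

1. Form $Rs$ groups of $m_{\ell-1}$ agents, and draw $a^*\in[J]$ uniformly.
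2. For each group, draw an independent *special instance* from $\mathcal D_{\ell-1}$. Let $x_{i,a^*}$ be agent $i$'s input in it. For each $a\ne a^*$, draw $x_{i,a}$ independently from that agent's marginal input distribution.
3. The items are one common copy of $E\setminus E_{a^*}$ and one private copy of $E_{a^*}$ per group. Label them by a uniformly random bijection $\sigma$ to $[n_\ell]$. This gives each group an injection $\psi:E\to[n_\ell]$.
4. Agent $i$'s input is $(\psi,x_{i,1},\dots,x_{i,J})$. Place the valuation determined by $x_{i,a}$ on $E_a$, and glue these by Lemma 4.3 into $g^i$. Set
$$w_i(S)=\min\big\{K,\ g^i(\psi^{-1}(S))+\min\{\beta,|S\setminus\psi(E)|\}\big\}.$$

This valuation is a truncated direct sum of matroid ranks, and it is admissible. The agent's target is the image of its target in the special instance.

**Sizes.** We have $m_\ell=Rs\,m_{\ell-1}$ and $n_\ell\le(R+1)sn\le4Rn^2$. Thus $m_r\le n_r\le(4Rn_0)^{2^r}=(32R^5)^{2^r}$. We pad the instance with worthless items and agents of zero valuation.

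Also $\mathrm{OPT}=m_rK$ and $n_r\le(1+1/R)^rm_rK$. Let $\mathcal C$ be the set of the $n_r-m_rK$ non-target items. Then (1) holds by induction on the level. Indeed, the glued function agrees with the special valuation on $E_{a^*}$, each common item adds at most one, and the items outside $\psi(E)$ add at most $\beta$.

**Round elimination.** Consider the expected fraction of target items that go to their own agent under $\mathcal D_\ell$. Let $h_\ell$ be its maximum over $\ell$-round protocols with $2^R$-bit messages. With no messages, $h_0=1/R$. We claim that $h_\ell\le h_{\ell-1}+1/R$.

By averaging, fix a deterministic protocol. Let $\Pi_i$ be agent $i$'s first message. Write $\mu_i(\psi)$ for its law given $\psi$, and $\mu_i(\psi,a,x)$ for its law given also $x_{i,a}=x$.

Whatever $a^*$ is, $\psi$ is a uniform injection, and the $x_{i,a}$ are i.i.d. and independent of $\psi$. So agent $i$'s input is independent of $a^*$, and
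$$\mathbb E\,\mathrm{KL}\big(\mu_i(\psi,a^*,x_{i,a^*})\,\|\,\mu_i(\psi)\big)=\frac1J\sum_aI(x_{i,a};\Pi_i\mid\psi)\le\frac{2^R}J.$$
The inequality holds because the $x_{i,a}$ are independent and $\Pi_i$ has entropy at most $2^R$ nats.

Given $a^*$, $\sigma$ and the special instances, the agents' remaining inputs are independent. The first messages therefore have law $\prod_i\mu_i(\psi,a^*,x_{i,a^*})$. By the Pinsker and Jensen inequalities, the expected total variation distance from this law to $\prod_i\mu_i(\psi)$ is at most
$$\sqrt{m_\ell2^R/J}\le1/R.$$
Here we used $m_\ell\le4Rn^2$ and $J\ge n^{2R+1}\ge8R^4n^22^R$.

We now build an $(\ell-1)$-round protocol for $\mathcal D_{\ell-1}$.

- Shared randomness chooses a uniform group, whose special instance will be the given instance. It also supplies $a^*$, $\sigma$, the other special instances, and independent first messages $\Pi_i\sim\mu_i(\psi)$.
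- Each agent samples its remaining inputs conditionally on $\psi$, $x_{i,a^*}$ and $\Pi_i$. It chooses them arbitrarily if this event has probability zero. Agents of the other groups are simulated publicly.
- The remaining $\ell-1$ rounds are run. The output is restricted to the chosen group and its private items.

In the true distribution, the remaining inputs stay independent after conditioning on the first messages, because each message depends on one agent's input. The simulated execution is therefore within $1/R$ of the true one in total variation. The chosen group is uniform and independent of that execution, which proves the claim.

Hence $h_r\le(r+1)/R$. By (1) and $\beta=K/R$, the ratio is at most $\big((r+1)+2r+(r+1)\big)/R\le4(r+1)/R$. ∎

## C Resilience of the Invitation Auction

### Proof of Lemma 5.2

An agent never bids on an item in $S_i\cup B_i$, because its measured marginal is at most zero. Suppose $j$ is won in round $\ell$, and let $a_j^\ell$ be its true marginal over its predecessors in the winner's list. Those predecessors lay in $S_i\cup B_i$ when the bid was made. Thus $b_j^\ell\le c_j^\ell\le a_j^\ell$. By submodularity, any subset of the list is worth at least the sum of its marginals $a_j^\ell$. This gives (a).

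The price used in round $\ell$ is the largest credit from rounds at most $\ell-2$, or zero. Among rounds of one parity, the nonzero credits of an item therefore grow by factors of at least $1+\kappa$. They sum to at most $p_j^*(1+\kappa)/\kappa\le2p_j^*/\kappa$. Adding the two parities gives (b).

For $\ell<r$, appraisal gives $a_j^\ell\le c_j^\ell+4\epsilon$. Every bid exceeds $4\epsilon$, so also $a_j^\ell\le2c_j^\ell$. Summing the second bound gives the first part of (c). The first bound and submodularity give the second part. ∎

### Proof of Lemma 5.3

Write $b^\ell=\sum_jb_j^\ell$, and let $Z^\ell$ be the value of $\sum_jZ_j$ in round $\ell$. We first show that every run satisfies
$$(r+1)\gamma V\le Y+256\sum_{\ell=1}^r(b^\ell+Z^\ell).\tag{4}$$

Assume $V>0$. Let $\nu(j)=v_j/V$, and consider only items with $v_j>0$. By Lemma 5.2(c), such an item is not in $S_{o(j)}^*$.

**One round.** Fix a round, drop its superscript, and put $g=(b+Z)/V$. The lists used for bidding satisfy $S_i\subseteq S_i^*$. Fix $t\in\{1,\dots,H\}$, and let $B_i^t$ be $B_i$ after pass $t$.

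Call $j\in O_i$ *blocked* if $w_i(j\mid S_i\cup B_i^t)<\pi_j+v_j/2$. Let $\Lambda_i$ be the set of blocked items in $O_i$. By submodularity,
$$\sum_{j\in\Lambda_i}(\pi_j+v_j)=\sum_{j\in\Lambda_i}d_j\le w_i(\Lambda_i\mid S_i)\le w_i(B_i^t\mid S_i)+\sum_{j\in\Lambda_i}(\pi_j+v_j/2).$$
Each item receives at most $t$ bids in the first $t$ passes. The true marginal behind a bid on $j$ is at most $b_j+4\epsilon\le2b_j$. Hence $\sum_iw_i(B_i^t\mid S_i)\le2tb$, and the blocked items have total $v$-weight at most $4tb$.

Items with $b_j>v_j/4$ have total weight at most $4b$. Items with $Z_j>v_j/t$ have total weight at most $tZ$. Together, the three classes have $\nu$-mass at most $8tg$.

Take any other item $j$, and let $i=o(j)$. In each of the first $t$ passes, agent $i$'s measurement is at least $\pi_j+v_j/2-4\epsilon$. This exceeds the quoting threshold and is at least $v_j/2$. Therefore $Z_{ij}\ge y_{ij}tv_j/4>0$, and the updated probability satisfies
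$$y'_{ij}\ge\frac{Z_{ij}}{2Z_j}\ge\frac{t^2}{8}\,y_{ij}.$$

**Logarithmic growth.** Put $X_j=(8y'_{o(j)j}/y_{o(j)j})^{1/2}$. We always have $X_j\ge2$, and we have shown that $\nu(X<t)\le8tg$ for $t=1,\dots,H$. With $\bar g=16g+1/H$, it follows that
$$\nu(X<x)\le x\bar g\qquad\text{for all }x>0.$$
Indeed, the left side vanishes for $x\le1$. For $1<x\le H$ we use $\lceil x\rceil\le2x$. For $x>H$ the right side exceeds one.

Thus $\bar gX$ stochastically dominates a uniform variable on $[0,1]$, and $\mathbb E_\nu\ln(\bar gX)\ge-1$. Since $e\sqrt8<8$,
$$\mathbb E_\nu\ln\frac{y'_{o(j)j}}{y_{o(j)j}}\ge-2\ln(8\bar g).$$

**All rounds.** The measure $\nu$ is the same in every round, and initially $y_{ij}=1/M$. Summing over the rounds and applying Jensen's inequality gives
$$\frac YV\prod_{\ell=1}^r(8\bar g_\ell)^2\ge\frac1M.$$
Apply AM–GM to these $2r+1$ factors:
$$(2r+1)\gamma\le\frac YV+16\sum_\ell\bar g_\ell=\frac YV+256\sum_\ell g_\ell+\frac{16r}H.$$
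Since $16r/H\le r\gamma$, this proves (4).

**Expectations.** Fix a round and an item $j$. Let $\bar b_t$ be the highest bid on $j$ in the first $t$ passes, with $\bar b_0=0$. Condition on everything before the invitation for $j$ in pass $t$, including the quotes $q_{ijt}$. The conditional expectation of $\bar b_t-\bar b_{t-1}$ is
$$\sum_iy_{ij}(q_{ijt}-\bar b_{t-1})^+.$$
Since $\bar b_{t-1}\le b_j$, the sum of these expressions over $t$ is at least $Z_j$. Hence $\mathbb EZ_j\le\mathbb Eb_j$. Taking expectations in (4) and using Lemma 5.2(b) finishes the proof. ∎

### Proof of Theorem 5.1

Take $\kappa=1$ and let $(O_i)$ be optimal. By Lemma 5.2(c),
$$\sum_jd_j\ge\sum_iw_i(O_i\mid S_i^*)\ge\mathrm{OPT}-8W.$$
So $V\ge\mathrm{OPT}-10W-8N\epsilon$. With $\rho=\min\{1,(r+1)\gamma\}$, Lemma 5.3 gives
$$\rho\,(\mathrm{OPT}-8N\epsilon)\le\mathbb EY+2058\,\mathbb EW.$$

Given the run, submodularity shows that the lottery's expected welfare is at least $\sum_i\sum_{j\in O_i}y_{ij}w_i(j\mid O_i^{<j})\ge Y$. Hence
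$$\mathbb Ef\ge\tfrac12\,\mathbb E(Y+W)\ge\alpha_r(\mathrm{OPT}-8N\epsilon)\ge\alpha_r\mathrm{OPT}-N\epsilon.$$
Each agent makes at most $2rN(H+1)\le36rN/\gamma$ queries. ∎

## D Proof of Theorem 5.4

Put $\kappa=\xi/4$, $k=\lceil8/\kappa^2\rceil$ and $\lambda=1/k$. Let $r_0$ be the least positive integer with
$$(r_0+1)M^{-1/(2r_0+1)}\ge1+2048/\kappa^2.\tag{5}$$
At $\lceil\ln M/\ln\ln M\rceil$, the left side is at least $\sqrt{\ln M}/\ln\ln M$, which tends to infinity. So $r_0=O_\xi(\log M/\log\log M)$.

**The phases.** Let $A(\lambda)$ keep each element of $A$ independently with probability $\lambda$. We run $k$ phases, and phase $h$ produces an allocation $(A_i^h)$. Before phase $h$, define, with independent samples,
$$G_i=\bigcup_{h'<h}A_i^{h'}(\lambda),\qquad F_h=\sum_i\mathbb E\,w_i(G_i),\qquad u_i(A)=\mathbb E\,w_i(A(\lambda)\mid G_i).$$
These expectations are over the samples only. Each $u_i$ is monotone and submodular, with $u_i(\emptyset)=0$.

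Phase $h$ runs Algorithm 1 on $(u_i)$ for $r_0$ rounds and takes the auction allocation. Suppose for now that the $u_i$ can be evaluated within $\epsilon$.

**Progress in one phase.** Condition on the earlier phases, and let $(O_i)$ be optimal for $(w_i)$. Lemma 5.2(a) gives $F_{h+1}-F_h\ge W$. Since $Y\le V$, Lemma 5.3 and (5) give $\mathbb EV\le\kappa\,\mathbb EW$.

For $j\in O_i$, submodularity gives
$$d_j\ge\lambda\,\mathbb E\,w_i\big(j\mid G_i\cup S_i^*(\lambda)\cup O_i^{<j}\big).$$
Sum over $j$, and use Lemma 5.2(c) with $8\lambda/\kappa\le\kappa$:
$$\sum_jd_j\ge\lambda\Big(\mathrm{OPT}-F_h-\sum_iu_i(S_i^*)\Big)\ge\lambda(\mathrm{OPT}-F_h)-\kappa W.$$
On the other hand, $\sum_jd_j\le V+(1+\kappa)W+8N\epsilon$. Therefore
$$\lambda(\mathrm{OPT}-8Nk\epsilon-F_h)\le(1+3\kappa)\,\mathbb E[F_{h+1}-F_h].$$
Iterate from $F_1=0$, and use $\big(1-\frac{\lambda}{1+3\kappa}\big)^k\le e^{-1/(1+3\kappa)}\le1/e+3\kappa$. This yields
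$$\mathbb EF_{k+1}\ge(1-1/e-3\kappa)\,\mathrm{OPT}-8Nk\epsilon.\tag{6}$$

**Rounding.** Each item independently picks a uniform phase and goes to its owner in that phase, if it has one. If agent $i$ owns $j$ in $n_{ij}$ phases, it receives $j$ with probability $\lambda n_{ij}\ge1-(1-\lambda)^{n_{ij}}$. By monotonicity, the expected welfare is at least $F_{k+1}$.

**Evaluating $u_i$.** By (5), $H=O(r_0)$, so each agent needs $O_\xi(N\log^2M)$ evaluations. Algorithm 1 uses only differences, so it suffices to estimate $\mathbb E\,w_i(G_i\cup A(\lambda))$.

One preliminary round announces $\omega=\max_iw_i(Q)\le\mathrm{OPT}$. Take $\epsilon=\kappa\omega/(16Nk)$. The samples lie in $[0,\omega]$. By Hoeffding's inequality, polynomially many of them make all estimates $\epsilon$-accurate with probability at least $1-\kappa/2$.

Compare the actual run with one whose estimates are clipped to within $\epsilon$ of the truth. The clipped run satisfies (6), and the two runs differ with probability at most $\kappa/2$. The ratio is therefore at least $1-1/e-4\kappa$, and the protocol uses $kr_0+1$ rounds. ∎

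## E Proof of the Regret Bounds

**Part (a).** Use the distribution of Theorem 4.1 with $\eta=T$, scaled so that $\mathrm{OPT}=1$, with exact rewards. For each $t$, the allocation scheduled at step $t$ is the output of a protocol with at most $r$ rounds and at most $T$ queries per agent. Its expected welfare is at most $8(r+1)\gamma$. Using subsets of the scheduled bundles cannot increase welfare. Sum over $t$, and choose an instance whose regret is at least the average.

**Parts (b) and (c).** Give each protocol round one epoch, in which the agents take turns holding all the items. An agent answers a query by averaging $m$ rewards. In (c), it draws a fresh set $G_i\cup A(\lambda)$ for each reward. The final epoch plays the output allocation.

Take $\epsilon=\sqrt{(\ln T)/m}$. By Hoeffding's inequality, each estimate fails to be $\epsilon$-accurate with probability at most $2/T^2$, and there are at most $T$ estimates. Comparing with the clipped run as in Appendix D gives
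$$\mathcal R_\alpha(T)\le M\eta m+\delta\epsilon T+2.$$
This also holds if exploration does not finish, since then $T\le M\eta m$.

Choose $m=\lceil(\delta T/(M\eta))^{2/3}\ln^{1/3}T\rceil$. If $M\eta\le T$, we obtain
$$\mathcal R_\alpha(T)=O\big((M\eta)^{1/3}\delta^{2/3}T^{2/3}\log^{1/3}T\big).$$
If $M\eta>T$, the same bound follows from $\mathcal R_\alpha(T)\le T$.

For (b), substitute $\delta=N$ and $\eta=36rN/\gamma$. For (c), use (6), with $\delta=8Nk$ and $\eta=O_\xi(N\log^2M)$. ∎
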